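# An intermediate Newton scheme of nearly linear evaluation cost for systems with a regular Jacobian enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the evaluations of single equations needed to take a Newton step for a system of $n$ equations. We assume that each row of the Jacobian lies in a known compact convex set, and that every matrix with rows taken from these sets is invertible. Suppose that the condition number of this family and the inverse of the accuracy are polynomial in $n$. We show that a randomized scheme then computes the step, with high probability, from an expected $O(n\log^4 n)$ evaluations. For deterministic methods the worst-case cost is $n^{3/2}$ up to logarithmic factors. As an application, let $f+g$ satisfy Kantorovich conditions, with $f$ known explicitly and with Lipschitz bounds for $g'$ given equation by equation. Newton's iterates can then be followed at these costs, even in the critical case, with $g'$ known only at the starting point. Arithmetic is exact and is not counted.

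**Keywords:** Intermediate Newton scheme, Kantorovich conditions, regular interval matrices, evaluation complexity, randomized algorithms.

## 1 Introduction

Let $n\ge2$, let $D\subset\mathbb R^n$ be open and convex, and let $f,g:D\to\mathbb R^n$ be differentiable. We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the standard basis. For the equation

$$F(u)\equiv f(u)+g(u)=0, \tag{1}$$

Uko and Ramirez Sierra [17] (see also [18]) analyzed the scheme

$$u_{m+1}=u_m-[f'(u_m)+g'(u_0)]^{-1}F(u_m),\qquad m=0,1,\dots. \tag{2}$$

They were looking for a method that is faster than the modified Newton method and cheaper than Newton's. If $f$ is known and $g$ is expensive, a step of (2) costs $n$ values of components $g_i$, whereas a Newton step by finite differences costs $n^2+n$. But (2) can be very slow. When the Kantorovich inequality is an equality, it may take about $1/\varepsilon$ steps to reach accuracy $\varepsilon$, against $\log(1/\varepsilon)$ for Newton's method. We ask whether one can have Newton's speed at nearly the price of (2).

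The convergence proof in [17] bounds the variations of $f'$ and $g'$ separately, so the two may vary independently without making their sum singular. Our answer rests on the same property, applied to the individual equations.

An *enclosure* $\mathcal R$ is a list of nonempty compact convex sets $\mathcal R_1,\dots,\mathcal R_n\subset\mathbb R^n$. We write $A\in\mathcal R$ if the $i$-th row of $A$ lies in $\mathcal R_i$ for each $i$. The enclosure is *regular* if every $A\in\mathcal R$ is invertible, and its *condition number* is then $\max_{\mathcal R}|A|\cdot\max_{\mathcal R}|A^{-1}|$. Regular interval matrices, on which interval Newton methods are based [13], are examples. No sparsity, symmetry, sign pattern or diagonal dominance is required.

Suppose that the Jacobian lies in a known regular enclosure, and that the condition number and $1/\varepsilon$ are polynomial in $n$. We prove the following bounds on the number of component values needed for a Newton step of relative accuracy $\varepsilon$.

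- An expected $O(n\log^4n)$ values suffice for a randomized method (Theorems 1 and 4).
- A deterministic method needs only $O(n^{3/2}\log^2n)$ values (Theorems 2 and 4).
- For some enclosures, every deterministic method needs $\Omega(n^{3/2})$ values (Theorem 3).

Corollary 1 shows that the hypotheses of [17] supply a regular enclosure around the matrix in (2), provided the Lipschitz condition on $g'$ is given equation by equation. This is no extra restriction in the maximum norm when $F'(u_0)=I$.

Counting values of single equations goes back to Brown [2] and Brent [1], whose quadratically convergent methods use about $n^2/2$ values per step. Rabin [14] showed that the exact solution of a general linear system takes order $n^2$ scalar products. Jacobian-free Krylov methods pay $n$ values for each matrix-vector product, and without the transpose $n/2$ products can be necessary even for orthogonal matrices [7]. Fast solvers for diagonally dominant systems such as [5] start from all the entries of the matrix. Fixed points of arbitrary maximum-norm contractions can be found from $O(n\log(1/\varepsilon))$ evaluations of the whole map [4], and without smoothness this is nearly optimal at high accuracy [8]. We know of no published subquadratic bound for regular enclosures of polynomial condition number.

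Our tools have known sources. The covering in Lemma 1 extends the Oettli–Prager criterion (cf. [13]) and the covering by pyramids used in [4]. The link between the volume of a polar cone and recovery from Gaussian measurements appears in [3]. The variable metric follows Shor's space dilation [16], and the random choice of a level of accuracy is adapted from Rhee and Glynn [15]. Two observations join these tools. First, regularity forces some row to be cheap to estimate in *every* Euclidean metric. Second, the error of that estimate can be offset, on average, by a small random change of the metric.

## 2 Some preliminary results

In this section and the next, $\mathcal R$ is a known enclosure, scaled so that

$$|A|\le1,\qquad |A^{-1}|\le\kappa\qquad\text{for all }A\in\mathcal R. \tag{3}$$

Given a symmetric positive definite matrix $S$, define the cones

$$Q_i=\Big\{y\in\mathbb R^n:\ \langle Sr,y\rangle\ge\frac{|Sy|}{\kappa\sqrt n}\ \text{ for all }r\in\mathcal R_i\Big\}.$$

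For $\ell\ge1$, call the index $i$ *$\ell$-narrow for $S$* if $Q_i$ has standard Gaussian measure at least $e^{-\ell}$. This property depends only on $\mathcal R$, $\kappa$ and $S$.

**Lemma 1.** *The cones $\pm Q_1,\dots,\pm Q_n$ cover $\mathbb R^n$, so some index is $\log(2n)$-narrow. If $y$ is a standard Gaussian vector, the first $i$ with $y\in Q_i\cup(-Q_i)$ is $\ell$-narrow with probability at least $1-2ne^{-\ell}$.*

*Proof.* Let $y\ne0$. Choose $r_i\in\mathcal R_i$ minimizing $|\langle r_i,Sy\rangle|$, and let $A$ have these rows. By (3), $|ASy|\ge|Sy|/\kappa$. Hence for some $i$ we have $|\langle r,Sy\rangle|\ge|Sy|/(\kappa\sqrt n)$ on all of $\mathcal R_i$. By convexity the sign of $\langle r,Sy\rangle$ is constant there, so $y\in Q_i\cup(-Q_i)$.

The cones $\pm Q_i$ whose indices are not $\ell$-narrow have total measure at most $2ne^{-\ell}$, which gives the last assertion. ∎

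We use the following matrix deviation inequality [11]. Let $\Gamma$ be an $s\times n$ matrix with independent standard Gaussian entries, let $y$ be a standard Gaussian vector, and let $\mathcal T=-\mathcal T\subset\mathbb R^n$ be bounded. There is an absolute constant $C_0$ such that, with probability at least $1-2e^{-\ell}$,

$$\sup_{z\in\mathcal T}\big||\Gamma z|-\sqrt s\,|z|\big|\le C_0\Big(\mathbb E\sup_{z\in\mathcal T}\langle z,y\rangle+\sqrt\ell\,\sup_{z\in\mathcal T}|z|\Big). \tag{4}$$

**Lemma 2.** *There is an absolute constant $c\ge1$ with the following property. If $i$ is $\ell$-narrow for $S$, then*

$$|Sr|\ge\frac{e^{-2\ell}|S|}{4\kappa\sqrt n}\qquad\text{for all }r\in\mathcal R_i. \tag{5}$$

*If also $s\ge c\ell$, then with probability at least $1-2e^{-\ell}$ the Gaussian matrix $\Gamma$ satisfies*

$$|S(r-r')|^2\le\frac{c\ell}{s}|Sr|^2\qquad\text{for all }r,r'\in\mathcal R_i\text{ with }\Gamma Sr=\Gamma Sr'. \tag{6}$$

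*Proof.* Projection on a top eigenvector of $S$ shows that $|Sy|\le t|S|$ has probability at most $t$. Take $t=e^{-\ell}/2$. Then $y\in Q_i$ and $|Sy|>t|S|$ hold together with probability at least $t$. Therefore

$$|Sr|\ge\mathbb E|\langle Sr,y\rangle|\ge\frac{t^2|S|}{\kappa\sqrt n},$$

which is (5).

Let $\Theta=\{tSr/|Sr|: r\in\mathcal R_i,\ 0\le t\le1\}$ and $\varphi(y)=\max_{z\in\Theta}\langle z,y\rangle$. The function $\varphi$ is nonnegative and 1-Lipschitz, and it vanishes on $-Q_i$. Gaussian concentration gives

$$e^{-\ell}\le\Pr[\varphi(y)\le0]\le e^{-(\mathbb E\varphi)^2/2},$$

so $\mathbb E\varphi\le\sqrt{2\ell}$. For $\mathcal T=\Theta-\Theta$, the right side of (4) is thus at most $5C_0\sqrt\ell$.

Put $c=\max\{1,100C_0^2\}$ and suppose that (4) holds. Let $r,r'$ be as in (6), and let $\mu=\max\{|Sr|,|Sr'|\}$. Then $S(r-r')/\mu$ lies in $\mathcal T\cap\ker\Gamma$, so

$$|S(r-r')|\le\tfrac12\mu\sqrt{c\ell/s}\le\tfrac12\mu.$$

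It follows that $\mu\le2|Sr|$, and this proves (6). ∎

**Lemma 3.** *Let $\Lambda\ge5$, and let $H_0=I,H_1,\dots,H_t$ be positive definite $n\times n$ matrices with*

$$\det H_{j+1}\ge\tfrac32\det H_j,\qquad \operatorname{tr}H_{j+1}\le\operatorname{tr}H_j+\Lambda.$$

*Then $t\le10n\log\Lambda$.*

*Proof.* Put $\tau=t/n$. The arithmetic-geometric mean inequality gives

$$(3/2)^\tau\le(\det H_t)^{1/n}\le1+\tau\Lambda\le5\Lambda e^{\tau/5}.$$

Since $\log(3/2)>2/5$, we get $\tau/5\le\log(5\Lambda)\le2\log\Lambda$. ∎

The last lemma is a form of Moret's estimate for GMRES [12].

**Lemma 4.** *Let $G=I+Z$ be invertible, with $|Z|_F^2\le\zeta$ and $|G^{-1}|\le\Xi$, where $\zeta,\Xi\ge1$. Given $h\in\mathbb R^n$ and an integer $k\ge16\zeta$, at most $k$ products with $G$ yield a vector $y$ with*

$$|Gy-h|\le2^{-k}\,\Xi^{4\zeta}|h|.$$

*Proof.* Assume $|h|=1$, and let $y$ minimize the residual over the span of $h,Gh,\dots,G^{k-1}h$. If this space is invariant under $G$, the residual is zero. Otherwise, orthonormalize $h,Gh,\dots,G^kh$ to obtain $v_1=h,v_2,\dots,v_{k+1}$. In this basis the vectors $v_1,Gv_1,\dots,Gv_k$ form a triangular matrix. Computing their volume in two ways gives

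$$|Gy-h|\cdot\operatorname{vol}(Gv_1,\dots,Gv_k)=\prod_{j=1}^k|\langle v_{j+1},Zv_j\rangle|\le(\zeta/k)^{k/2}\le4^{-k}.$$

The volume on the left is at least the product of the $k$ smallest singular values of $G$. A unit vector $v$ with $|Gv|<1/2$ has $|Zv|>1/2$, so at most $4\zeta$ singular values are below $1/2$. All of them are at least $1/\Xi$. The volume is therefore at least $2^{-k}\Xi^{-4\zeta}$. ∎

## 3 Complexity results

We first treat the linear problem behind a Newton step.

**Problem (P).** We are given an enclosure $\mathcal R$ satisfying (3), a vector $b$ with $|b|\le1$, and $\varepsilon\in(0,1/2)$. A matrix $A\in\mathcal R$ with rows $r_1,\dots,r_n$ is unknown. A *query* $(i,z)$ returns the number $\langle r_i,z\rangle$. We must find $x$ with $|x-x_*|\le\varepsilon$, where $x_*=A^{-1}b$.

Fix a failure probability $p\in(0,1/2]$, and set

$$\chi=\log\frac{n\kappa}{\varepsilon p},\qquad\theta=\frac{\varepsilon\sqrt{p/2}}{\kappa},\qquad\Lambda=\frac{16n\kappa^2e^{4\ell}}{\theta^2},\qquad T=\lfloor10n\log\Lambda\rfloor+1.$$

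Here $\ell$ is the least positive integer for which $8nTe^{-\ell}\le p$. Since $T=O(n(\chi+\ell))$, we have $\ell=O(\log(n\chi/p))$ and $T=O(n\chi)$. Also put

$$q=\lceil\log_2n\rceil,\qquad s_j=2^j\lceil64cq\ell\rceil\quad(0\le j\le q).$$

**The randomized scheme.** Start with $x=0$ and $H=I$. Repeat the following step, at most $T$ times, while $S=H^{-1/2}$ satisfies $|S|>\theta$. Then output $x$.

1. Choose $i$ from a Gaussian vector, as in Lemma 1.
2. Draw an $s_q\times n$ standard Gaussian matrix, and let $\Gamma_j$ consist of its first $s_j$ rows. Let $r^{(j)}$ denote the point of least norm in $\{r\in\mathcal R_i:\Gamma_jSr=\Gamma_jSr_i\}$.
3. Independently draw $k\in\{1,\dots,q\}$, with $\Pr[k=j]=2^{-j}$ for $j<q$ and $\Pr[k=q]=2^{1-q}$. Obtain $\Gamma_kSr_i$ by $s_k$ queries. From it compute $r^{(0)}$, $\delta=r^{(k)}-r^{(k-1)}$ and $\lambda=|Sr^{(0)}|$.
4. With two more queries, replace $x$ and $H$ by

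$$x^+=x-\frac{\langle r_i,x\rangle-b_i}{\langle r_i,H^{-1}r^{(0)}\rangle}H^{-1}r^{(0)},\qquad H^+=H+\frac{r^{(0)}r^{(0)\top}-2^{k+1}q\,\delta\delta^\top}{\lambda^2}. \tag{7}$$

The scheme halts if a required quantity is undefined or if $H^+$ is not positive definite.

**Theorem 1.** *For every $A\in\mathcal R$, the scheme solves (P) with probability at least $1-p$. Its expected number of queries is*

$$O\big(n\,\chi\,\log^2n\,\log(n\chi/p)\big), \tag{8}$$

*with an absolute implied constant.*

*Proof.* Whatever the answers are, a step uses $(q+1)s_0+2$ queries on average. There are at most $T$ steps, which gives (8).

Call a step *good* if $i$ is $\ell$-narrow, each of $\Gamma_0,\dots,\Gamma_{q-1}$ satisfies (6), and $\Gamma_q$ is injective. Injectivity holds almost surely, because $s_q\ge n$. By Lemmas 1 and 2, and since $q\le n$, a step fails to be good with conditional probability at most $4ne^{-\ell}$. Hence all steps are good with probability at least $1-p/2$. Whether a step is good does not depend on its level $k$.

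Condition on the past and on the choices in items 1 and 2, and suppose that the step is good. Put

$$m_j=Sr^{(j)}/\lambda,\qquad\Delta_j=m_j-m_{j-1},\qquad e=m_q-m_0.$$

Then $|m_0|=1$, and $m_q=Sr_i/\lambda$ by injectivity. All the $r^{(j)}$ agree on the first $s_0$ measurements. So (6) gives $|m_j-m_0|^2\le1/(64q)$, and in particular $|m_j|\le2$ and $\langle m_q,m_0\rangle>0$. The points $r^{(j)}$ and $r^{(j-1)}$ agree on the first $s_{j-1}$ measurements, so

$$|\Delta_j|^2\le\frac{2^{1-j}}{64q}|m_j|^2\le\frac{2^{-j}}{8q}.$$

Consider the rank-one matrix $C=2^{k+1}q\,\Delta_k\Delta_k^\top$. We have $\operatorname{tr}C\le1/4$ for every $k$. Since $e=\sum_j\Delta_j$, the Cauchy–Schwarz inequality also gives

$$\mathbb E_k\langle Cz,z\rangle\ge2q\sum_{j=1}^q\langle\Delta_j,z\rangle^2\ge2\langle e,z\rangle^2\qquad\text{for all }z\in\mathbb R^n. \tag{9}$$

The update (7) can be written as

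$$H^+=S^{-1}(I+m_0m_0^\top-C)S^{-1}.$$

Thus $H^+$ is positive definite, and the rank-one determinant formula gives

$$\det H^+\ge2(1-\operatorname{tr}C)\det H\ge\tfrac32\det H.$$

By (3) and (5), and because $|S|>\theta$, we have $\operatorname{tr}H^+\le\operatorname{tr}H+\lambda^{-2}\le\operatorname{tr}H+\Lambda$. By Lemma 3, a run with only good steps reaches $|S|\le\theta$ in fewer than $T$ steps.

Next we bound the error in the metric $H$. Let $d=S^{-1}(x-x_*)$ and $d^+=S^{-1}(x^+-x_*)$. Neither vector depends on $k$. Their difference is a multiple of the unit vector $m_0$, so

$$|d^+|^2\le|d|^2+\langle m_0,d^+\rangle^2.$$

The point $x^+$ satisfies the $i$-th equation. Hence $\langle m_q,d^+\rangle=0$, that is, $\langle m_0,d^+\rangle=-\langle e,d^+\rangle$. Using (9), we obtain

$$\begin{aligned}
\mathbb E_k\langle H^+(x^+-x_*),x^+-x_*\rangle
&=|d^+|^2+\langle m_0,d^+\rangle^2-\mathbb E_k\langle Cd^+,d^+\rangle\\
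&\le|d|^2+2\langle e,d^+\rangle^2-2\langle e,d^+\rangle^2\\
&=\langle H(x-x_*),x-x_*\rangle.
\end{aligned}$$

Let $\Psi_t$ be the value of $\langle H(x-x_*),x-x_*\rangle$ after $t$ steps if they were all good, and zero otherwise. Keep it constant after the scheme stops. We have shown that $\Psi_t$ is a nonnegative supermartingale, and $\Psi_0\le\kappa^2$. By Markov's inequality, $\Psi_T\le2\kappa^2/p$ with probability at least $1-p/2$. If this holds and all steps are good, the output satisfies

$$|x-x_*|\le|S|\sqrt{\Psi_T}\le\theta\kappa\sqrt{2/p}=\varepsilon.\qquad∎$$

Without randomization we omit the negative term in (7). The accumulated errors are then small in the Frobenius norm, and a Krylov method removes them.

**Theorem 2.** *Problem (P) can be solved by a deterministic method with*

$$O\big(n^{3/2}\log^2(n\kappa)+n\log(1/\varepsilon)\big) \tag{10}$$

*queries.*

*Proof.* In this proof take $\ell=\log(2n)$, $s=\lceil c\ell\sqrt n\rceil$ and $\Lambda=256\kappa^2n^6$. Start from $H_0=I$, and write $S_t=H_t^{-1/2}$.

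While $|S_t|>n^{-1/2}$, choose an index $i_t$ that is $\ell$-narrow for $S_t$, and an $s\times n$ matrix $\Gamma$ satisfying (6). Both exist by Lemmas 1 and 2, and choosing them requires no queries. With $s$ queries, find $\hat r_t\in\mathcal R_{i_t}$ such that $\Gamma S_t\hat r_t=\Gamma S_tr_{i_t}$. Then set

$$\lambda_t=|S_t\hat r_t|,\qquad H_{t+1}=H_t+\lambda_t^{-2}\hat r_t\hat r_t^\top.$$

The determinant doubles at each step, and $\lambda_t^{-2}\le\Lambda$ by (5). By Lemma 3 the process stops after $T=O(n\log(n\kappa))$ steps. It has used $Ts$ queries, which is within (10).

Let $S=S_T$, so that $|S|^2\le1/n$. Let $U$ and $V$ be the matrices with columns $S\hat r_t/\lambda_t$ and $S(r_{i_t}-\hat r_t)/\lambda_t$, for $0\le t<T$. Then $UU^\top=I-S^2$, so $|U|\le1$. Since $H_T-H_t$ is positive semidefinite, (6) gives

$$|V|_F^2\le\sum_{t<T}\lambda_t^{-2}|S_t(r_{i_t}-\hat r_t)|^2\le T/\sqrt n.$$

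The matrix $P_0=\sum_{t<T}\lambda_t^{-2}\hat r_te_{i_t}^\top$ is known, and

$$SP_0AS=I-S^2+UV^\top.$$

Obtain $P$ from $P_0$ by raising to 1 every singular value below 1. Then $|P-P_0|\le1$ and $|P^{-1}|\le1$. Both $S^2$ and $S(P-P_0)AS$ have Frobenius norm at most 1. Hence $G=SPAS$ satisfies

$$|G-I|_F^2\le\zeta:=\big(2+T^{1/2}n^{-1/4}\big)^2=O\big(\sqrt n\log(n\kappa)\big).$$

Both $|H_T|$ and $|P|$ are at most $1+T\Lambda$. So $|G^{-1}|$ and $|SPb|$ are at most $\Xi:=\kappa(1+T\Lambda)$.

Apply Lemma 4 with $h=SPb$, and output $x=Sy$. Since $x_*=SG^{-1}h$, we have

$$|x-x_*|\le2^{-k}\,\Xi^{4\zeta+2}.$$

This is at most $\varepsilon$ for some $k=O(\zeta\log(n\kappa)+\log(1/\varepsilon))$ with $k\ge16\zeta$. Each product with $G$ takes $n$ queries, and (10) follows. ∎

The exponent $3/2$ cannot be lowered.

**Theorem 3.** *For every $n\ge256$ there are an enclosure satisfying (3) with $\kappa=2n^2$ and a unit vector $b$ for which every deterministic method solving (P), for any $\varepsilon<1/2$, needs more than $n^{3/2}/100$ queries in the worst case.*

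*Proof.* Let $q=\lfloor\sqrt n\rfloor$ and $\gamma=1-1/n$. Consider matrices with rows

$$r_i=e_i-\gamma\omega_i,\qquad\|\omega_i\|_1\le1.$$

They satisfy $\|A\|_\infty\le2$ and $\|A^{-1}\|_\infty\le n$, hence $|A|\le2\sqrt n$ and $|A^{-1}|\le n^{3/2}$. Let $b$ be the indicator vector of $V_0=\{1,\dots,2q\}$. Dividing $A$ by $2\sqrt n$ and $b$ by $\sqrt{2q}$ gives the required normalization and only enlarges the solution. It therefore suffices to force an error of $1/2$ in the unscaled problem.

An adversary keeps some rows *fixed* and the others *free*. Queries to fixed rows are answered truthfully, and queries to free rows are answered as if $\omega_i=0$. The queries are divided into phases $t=0,1,\dots$ of length $\lfloor n/8\rfloor$. In phase $t$ there are a set $V_t$ of $2q$ fixed rows and signs $\xi_j$ such that, however the free rows are completed,

$$(x_*)_j=\gamma^t\xi_j\qquad\text{for }j\in V_t. \tag{11}$$

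Call a free row $i$ *open* if some $\tilde\omega_i\in\operatorname{conv}\{\xi_je_j:j\in V_t\}$ is orthogonal to all vectors queried so far in that row. Both choices $\omega_i=\pm\tilde\omega_i$ are then consistent with the answers, and by (11) they give $(x_*)_i=\pm\gamma^{t+1}$.

We show that each phase $t\le q/8$ can begin with at least $n/4$ open rows. For $t=0$, fix $\omega_j=0$ and $\xi_j=1$ on $V_0$. All other rows are then open.

During a phase at most $n/8$ rows are queried, so at least $n/8\ge2q$ rows remain open. At the end of phase $t$, let $V_{t+1}$ consist of $2q$ of them, and fix $\omega_j=\xi_j\tilde\omega_j$ for $j\in V_{t+1}$. This gives (11) at $t+1$ for any choice of the new signs.

To choose these signs, consider a remaining free row that has received at most $q$ queries. The restrictions of its query vectors to $V_{t+1}$ span a subspace of $\mathbb R^{2q}$ of dimension at most $q$. By Gordan's alternative, the row fails to be open in phase $t+1$ exactly when this subspace meets the open orthant with signs $\xi$. By Schläfli's bound [6], such a subspace meets at most

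$$2\sum_{j=0}^{q-1}\binom{2q-1}{j}=2^{2q-1}$$

of the $2^{2q}$ open orthants. Some choice of signs therefore leaves at least half of these rows open.

If $t+1\le q/8$, at most $2q(q/8+1)\le3n/8$ rows are fixed, and at most $n/64$ rows have received more than $q$ queries. So at least $n/2$ rows are of the kind just considered, and at least $n/4$ are open. This completes the induction.

Consequently an open row survives $\lfloor q/8\rfloor\lfloor n/8\rfloor\ge n^{3/2}/100$ queries. Its two completions give coordinates $\pm\gamma^{t+1}$ with $\gamma^{t+1}\ge1/2$. The output has error at least $1/2$ for one of them. ∎

Difference quotients answer queries only approximately, so we need the following stability property.

**Proposition 1.** *The bounds (8) and (10) can still be attained if each answer to a query $(i,z)$ has an error of at most $\nu|z|$, where $\nu=\varepsilon p^2/(50\kappa^2n^4)$. In the deterministic case take $p=1/2$.*

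*Proof.* Enlarge each $\mathcal R_i$ by a ball of radius $\rho=\varepsilon/(8\kappa^2\sqrt n)$. Every matrix $\tilde A$ in the new enclosure has $|\tilde A|\le2$ and $|\tilde A^{-1}|\le2\kappa$. If its rows are within $\rho$ of those of $A$, then $|\tilde A^{-1}b-x_*|\le\varepsilon/4$. Run the methods on the new enclosure, rescaled, with accuracy $\varepsilon/2$ and failure probability $p/3$.

By orthogonalizing each query against the earlier ones in its row, we may assume that each row is queried only along orthonormal vectors. There are then at most $n^2$ queries.

In the deterministic case, the answers received up to any time are exact answers for a matrix whose rows are within $\nu\sqrt n\le\rho$ of those of $A$. Theorem 2 applies to that matrix.

In the randomized case, add to each answer an independent Gaussian variable with standard deviation $\sigma=\rho\sqrt{p/3}/n$. If the original answers were exact, the run would have the law of a run on $A+\sigma\Gamma$, with $\Gamma$ an independent $n\times n$ standard Gaussian matrix. Indeed, the component of a row of $\Gamma$ in a new orthogonal direction is independent of the past. By Markov's inequality, $|\sigma\Gamma|_F\le\rho$ with probability at least $1-p/3$.

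The errors change the conditional law of each answer by at most $\nu/\sigma$ in total variation. They therefore change the law of the whole run by at most $n^2\nu/\sigma\le p/3$. The total failure probability is at most $p$. ∎

## 4 Convergence results

Let $\|\cdot\|$ be a norm with $|x|/n\le\|x\|\le n|x|$. Every $\ell_p$ norm qualifies, and so does every norm after a linear change of the unknowns. Let $B[u_0,t]$ denote a closed ball in this norm. Assume that $J_0=F'(u_0)$ is invertible and that, for known constants $a$ and $K$,

$$\begin{gathered}
\|J_0^{-1}F(u_0)\|\le a,\qquad\|J_0^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|\quad(x,y\in D),\\
0<2Ka\le1,\qquad B[u_0,t_*]\subset D,\qquad t_*=\big(1-\sqrt{1-2Ka}\big)/K.
\end{gathered} \tag{12}$$

Define

$$w_0=0,\qquad w_{m+1}=w_m+\frac{Kw_m^2/2-w_m+a}{1-Kw_m},$$

and let $N(x)=x-F'(x)^{-1}F(x)$. By Kantorovich's theorem [9, 10], the Newton iterates $v_0=u_0$, $v_{m+1}=N(v_m)$ converge to a zero $u\in B[u_0,t_*]$ of $F$, and

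$$\|v_{m+1}-v_m\|\le w_{m+1}-w_m,\qquad\|u-v_m\|\le t_*-w_m\le2^{-m}t_*. \tag{13}$$

**Theorem 4.** *Assume (12), and let $\varepsilon\in(0,1/2)$ and $p\in(0,1/2]$. Suppose that for each $x\in B[u_0,(1-\varepsilon/2)t_*]$ we know a regular enclosure that contains $F'(x)$ and has condition number at most $\kappa$. Let $k\le\lceil\log_2(1/\varepsilon)\rceil$ be the first index with $t_*-w_k\le\varepsilon t_*$.*

*Then one can compute, from values of the components $F_i$, points $u_1,\dots,u_k$ such that*

$$\|u_m-v_m\|\le\varepsilon t_*/2,\qquad\|u-u_m\|\le t_*-w_m+\varepsilon t_*/2. \tag{14}$$

*A randomized method achieves (14) with probability at least $1-p$, at an expected cost of (8) values per step. A deterministic method achieves it at a cost of (10) values per step.*

*Proof.* At $u_m$, evaluate $F(u_m)$. If it vanishes, put $u_{m+1}=u_m$. Otherwise, let $\mu_m$ be the largest norm of a matrix in the enclosure at $u_m$. Solve (P) for

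$$A=F'(u_m)/\mu_m,\qquad b=F(u_m)/|F(u_m)|,$$

with accuracy $\varepsilon^2/(16n^2)$ and failure probability $p/k$. With the output $x$, put $u_{m+1}=u_m-|F(u_m)|\,x/\mu_m$. Since $|A^{-1}b|\ge1$, a successful solve gives

$$\|u_{m+1}-N(u_m)\|\le\frac{\varepsilon^2}{16}\|N(u_m)-u_m\|. \tag{15}$$

A query $(i,z)$ with $|z|=1$ is answered by $[F_i(u_m+hz)-F_i(u_m)]/(h\mu_m)$. By (12), its error is at most $\mu_0Kn^3h/(2\mu_m)$. We choose $h\le\varepsilon t_*/(2n)$ so small that Proposition 1 applies. The changes in accuracy and failure probability affect (8) and (10) only by absolute factors.

Suppose that all solves succeed, and put $\eta_m=\|u_m-v_m\|$. We prove by induction that

$$\eta_m\le\frac{\varepsilon^2t_*}{4}\big[(3/2)^m-1\big],\qquad0\le m\le k. \tag{16}$$

As $2^k\le2/\varepsilon$, this implies $\eta_m\le\varepsilon t_*/2$, and (14) follows from (13).

The case $m=0$ is clear. Assume (16) for some $m<k$. Then $w_m<(1-\varepsilon)t_*$, so $u_m\in B[u_0,(1-\varepsilon/2)t_*]$. The enclosure is therefore available at $u_m$, and all evaluation points lie in $B[u_0,t_*]$.

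Put $\beta=1-Kw_m$. Since $Kt_*\le1$, we have $\beta>\varepsilon$ and $K\eta_m\le\beta/2$. Banach's lemma gives $\|F'(u_m)^{-1}J_0\|\le2/\beta$. Moreover,

$$K(w_{m+1}-w_m)=\frac{\beta^2-1+2Ka}{2\beta}\le\frac\beta2.$$

From the identity

$$\begin{aligned}
F'(u_m)[N(u_m)-v_{m+1}]={}&F(v_m)-F(u_m)-F'(u_m)(v_m-u_m)\\
&+[F'(u_m)-F'(v_m)](v_m-v_{m+1})
\end{aligned}$$

we deduce

$$\|N(u_m)-v_{m+1}\|\le\frac2\beta\Big[\frac{K\eta_m^2}{2}+K\eta_m(w_{m+1}-w_m)\Big]\le\frac32\eta_m.$$

Hence $\|N(u_m)-u_m\|\le\frac52\eta_m+t_*\le2t_*$. By (15), $\eta_{m+1}\le\frac32\eta_m+\varepsilon^2t_*/8$, which proves (16) for $m+1$. ∎

We now return to the splitting (1).

**Corollary 1.** *Suppose that $f$, $f'$ and $g'(u_0)$ are available at no cost, and that $J_0$ is invertible. Let $\mathcal E$ be a known enclosure, not necessarily regular, such that for all $x,y\in D$, all $i$ and all $E\in\mathcal E$,*

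$$\begin{gathered}
\|J_0^{-1}[f'(x)-f'(y)]\|\le M\|x-y\|,\\
\nabla g_i(x)-\nabla g_i(y)\in\|x-y\|\,\mathcal E_i,\qquad\|J_0^{-1}E\|\le L.
\end{gathered} \tag{17}$$

*Put $K=M+L$, and assume that $\|J_0^{-1}F(u_0)\|\le a$, $0<2Ka\le1$ and $B[u_0,t_*]\subset D$. Then the conclusions of Theorem 4 hold with $\kappa=4n^4|J_0||J_0^{-1}|/\varepsilon$, the costs being counted in values of the components $g_i$.*

*In particular, let $1/\varepsilon$, $1/p$ and $|J_0||J_0^{-1}|$ be polynomially bounded in $n$. Then the accuracy $\|u-u_k\|\le\frac32\varepsilon t_*$ is reached with probability at least $1-p$ from an expected total of $O(n\log^5n)$ values, and deterministically from $O(n^{3/2}\log^3n)$ values.*

*Proof.* By (17), $g'(x)-g'(y)=\|x-y\|E$ for some $E\in\mathcal E$, so (12) holds. For $\|x-u_0\|\le(1-\varepsilon/2)t_*$, the matrices

$$f'(x)+g'(u_0)+\|x-u_0\|E,\qquad E\in\mathcal E,$$

form a known enclosure containing $F'(x)$. Each has the form $J_0(I+W)$ with $\|W\|\le K\|x-u_0\|\le1-\varepsilon/2$. Therefore $|I+W|\le2n^2$ and $|(I+W)^{-1}|\le2n^2/\varepsilon$, and Theorem 4 applies. ∎

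**Remark 1.** In the maximum norm with $J_0=I$, take each $\mathcal E_i$ to be the $\ell_1$ ball of radius $L$. Then (17) is exactly the pair of Lipschitz conditions in Theorem 1 of [17]. In general, the constant $L$ in (17) may exceed the best Lipschitz constant of $J_0^{-1}g'$.

**Remark 2.** The gain over (2) occurs near the critical case. If $2Ka=1$ and $L>0$, the majorizing sequence of [17] satisfies

$$t_{m+1}-t_m=\frac{K(t_*-t_m)^2}{2(1-Mt_m)},$$

so $t_*-t_m\sim2L/(K^2m)$. This error is attained in the maximum norm by $f_i(x)=a-x_i+Mx_i^2/2$ and $g_i(x)=Lx_i^2/2$, with $u_0=0$. For fixed $L/K$, scheme (2) thus uses order $n/\varepsilon$ values on this example. If $2Ka$ stays away from 1, it already needs only $O(n\log(1/\varepsilon))$ values.

**Remark 3.** If $F'$ lies in one known regular enclosure throughout the ball, Theorem 4 uses no Jacobian at all, even at $u_0$. Affine maps are of this kind, and their component values are queries. Theorem 3 therefore shows that the deterministic exponent $3/2$ in Theorem 4 is sharp for polynomially small $\varepsilon$. The randomized exponent 1 is sharp as well, because every row of an unknown diagonal matrix has to be examined. We do not claim that $3/2$ is sharp for the smaller class in Corollary 1.

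**Remark 4.** Different equations are evaluated at different points, so the savings require that the components can be evaluated separately. Besides matrix arithmetic, the randomized scheme solves convex programs over the sets $\mathcal R_i$, and we do not claim a running time below that of Gaussian elimination. In Theorem 2 we have shown that suitable choices of $i_t$ and $\Gamma$ exist and cost no queries, but we give no efficient rule for finding them.

## References

[1] Brent, R.P. (1973): *Some efficient algorithms for solving systems of nonlinear equations.* SIAM J. Numer. Anal. **10**, 327–344.

[2] Brown, K.M. (1969): *A quadratically convergent Newton-like method based upon Gaussian elimination.* SIAM J. Numer. Anal. **6**, 560–569.

[3] Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S. (2012): *The convex geometry of linear inverse problems.* Found. Comput. Math. **12**, 805–849.

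[4] Chen, X., Li, Y., Yannakakis, M. (2025): *Computing a fixed point of contraction maps in polynomial queries.* J. ACM **72**, article 25.

[5] Cohen, M.B., Kelner, J., Peebles, J., Peng, R., Sidford, A., Vladu, A. (2016): *Faster algorithms for computing the stationary distribution, simulating random walks, and more.* arXiv:1608.03270.

[6] Cover, T.M. (1965): *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.* IEEE Trans. Electron. Comput. **14**, 326–334.

[7] Dereziński, M., Epperly, E.N., Meyer, R.A. (2026): *The matrix-vector complexity of $Ax=b$.* arXiv:2602.04842.

[8] Diakonikolas, J., Guzmán, C., Martínez-Rubio, D. (2026): *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps.* arXiv:2612.31196.

[9] Ferreira, O.P., Svaiter, B.F. (2012): *Kantorovich's theorem on Newton's method.* arXiv:1209.5704.

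[10] Kantorovich, L.V., Akilov, G.P. (1982): *Functional Analysis.* Pergamon Press.

[11] Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. (2017): *A simple tool for bounding the deviation of random matrices on geometric sets.* Geometric Aspects of Functional Analysis, Lecture Notes in Math. **2169**, 277–299.

[12] Moret, I. (1997): *A note on the superlinear convergence of GMRES.* SIAM J. Numer. Anal. **34**, 513–516.

[13] Neumaier, A. (1990): *Interval Methods for Systems of Equations.* Cambridge University Press.

[14] Rabin, M.O. (1972): *Solving linear equations by means of scalar products.* In: Complexity of Computer Computations, Plenum Press, 11–20.

[15] Rhee, C.-H., Glynn, P.W. (2015): *Unbiased estimation with square root convergence for SDE models.* Oper. Res. **63**, 1026–1043.

[16] Shor, N.Z. (1985): *Minimization Methods for Non-Differentiable Functions.* Springer.

[17] Uko, L.U., Ramirez Sierra, A. (2001): *A one-step intermediate Newton iterative scheme for nonlinear equations.* Matemáticas: Enseñanza Universitaria **9**, 37–50.

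[18] Uko, L.U., Velásquez Ossa, R.E. (2001): *Convergence analysis of a one-step intermediate Newton iterative scheme.* Rev. Colombiana Mat. **35**, 21–27.
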